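\documentclass[a4paper]{llncs}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\SigmaI}{\Sigma_I}
\newcommand{\SigmaO}{\Sigma_O}
\newcommand{\aut}{\mathfrak{A}}
\newcommand{\arena}{\mathcal{A}}
\newcommand{\mach}{\mathcal{M}}
\newcommand{\delaygame}[1]{\Gamma\!_{f}(#1)}
\newcommand{\blockgame}[2]{\Gamma^{#1}(#2)}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\outp}{\mathrm{out}}
\newcommand{\pref}{\mathrm{Pref}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\node}{\mathrm{node}}
\newcommand{\tar}{\mathrm{tar}}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\energy}{\mathrm{Energy}}
\newcommand{\mpay}{\mathrm{MP}}

\begin{document}

\title{Finite Memory on Infinite Arenas Implies\\ Constant Lookahead in Delay Games}
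\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
When is constant lookahead enough to win a delay game? We show that it is enough whenever the winning condition admits finite-memory strategies for the delaying player in delay-free games on arbitrary, possibly infinitely branching, arenas. If she wins such a delay game with any lookahead, however fast it grows, then she wins it with constant lookahead and a finite-state strategy. No regularity or aggregation property is assumed, finitely many memory states per vertex are enough, and the result extends to finite conjunctions of such conditions. It covers all conditions that are positional on arbitrary arenas, multi-dimensional energy conditions, strict lim-inf mean-payoff conditions, and trace languages of vector addition systems.

For prefix-independent acceptance conditions the criterion is complete, up to shrinking the condition without changing which games can be won with some lookahead. The necessary lookahead has no computable bound: already for a single energy condition, winning with some lookahead is $\Sigma^0_1$-complete.
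\end{abstract}

\section{Introduction}
\label{sec-intro}

When is constant lookahead enough to win a delay game? In such a game, Player~$I$ produces an infinite input word, Player~$O$ produces an infinite output word, and Player~$O$ wins if the pair satisfies the winning condition. She may lag behind her opponent, so she knows some future inputs when she picks an output. The rules may even let this lookahead grow without bound. But a strategy that relies on growing lookahead is of little use as a controller, since its latency diverges. So one would like to know when the lookahead can be kept constant, and when the strategy can be made finite-state.

Delay games go back to Hosch and Landweber~\cite{HL72}. Holtmann, Kaiser, and Thomas~\cite{HKT12} proved that constant lookahead suffices for $\omega$-regular winning conditions, and Klein and Zimmermann~\cite{KZ16} gave tight exponential bounds for parity automata. Constant lookahead also suffices for Prompt-LTL~\cite{KZ16a} and for parity conditions with costs~\cite{Z17}. It does not suffice for context-free conditions~\cite{HKT12,FLZ11} or for max-automata~\cite{Z16}.

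Winter and Zimmermann~\cite{WZ20} isolated what the positive results have in common. In each case, the effect of a piece of a run on acceptance can be summarized by one of finitely many values. They call such a summary an \emph{aggregation}. Given a strong aggregation computed by a finite monitor, they reduce the delay game to a delay-free one, bound the lookahead, and carry finite-state strategies back to the delay game.

Finite summaries are a severe restriction. Consider a controller with a battery that must never run empty. The effect of a piece of a run on the battery is an unbounded integer, and there is no aggregation. The same is true for long-run averages.

We show that a different property bounds the lookahead, one that does not mention delay at all: the memory that Player~$O$ needs in ordinary games on infinite arenas. An objective has \emph{locally finite memory}~\cite{CO25} if, in every arena where she wins, she wins with finitely many memory states per vertex. Here arenas may have any size and any degree. Our results, all for finite alphabets, are as follows.

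\begin{enumerate}
\item Let $L$ be a finite intersection of languages, each recognized by a deterministic finite automaton whose acceptance condition has locally finite memory. If Player~$O$ wins the delay game for $L$ with some lookahead, then she wins it with constant lookahead and a finite-state strategy (Theorem~\ref{thm-main} and Corollary~\ref{cor-main}). The acceptance conditions need not be regular, computable, or Borel. To bound the lookahead alone, it suffices that she can always win using finitely many edges per vertex.

\item For prefix-independent acceptance conditions there is a converse. Constant lookahead and finite-state strategies suffice for all automata with such a condition~$W$ if, and only if, some $W' \subseteq W$ has locally finite memory and lets Player~$O$ win, with some lookahead, for the same automata as $W$ (Theorem~\ref{thm-complete}).

\item The first result cannot be made effective. For automata with one energy condition, it is $\Sigma^0_1$-complete whether Player~$O$ wins with some lookahead, and the constant lookahead she needs has no computable bound (Theorem~\ref{thm-energy}).
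\end{enumerate}

Thus, every finite upper bound on Player~$O$'s memory over arbitrary arenas is also a theorem about delay games. Infinite branching is essential here: positional strategies on all finitely branching arenas do not bound the lookahead (Proposition~\ref{prop-branching}).

The idea behind the first result is the following. The outcomes of a winning strategy with growing lookahead form a tree, and the strategy needs more lookahead at deeper nodes. We build a delay-free game on this tree in which Player~$I$ offers sets of nodes and Player~$O$ may jump to any node offered. She wins by never jumping. Hence she also wins with locally finite memory, and then she is forced to jump, because she picks only finitely many nodes from each set. In the delay game she is, at any time, undecided between finitely many nodes. A version of Higman's lemma shows that the jumps bring each such set of candidates back into a fixed finite part of the tree, where the lookahead is bounded.

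Section~\ref{sec-prel} contains the definitions and Section~\ref{sec-memory} introduces our hypothesis, with examples. We prove the main theorem in Section~\ref{sec-main} and its converse in Section~\ref{sec-complete}. Section~\ref{sec-disc} compares the criterion with aggregations, and Section~\ref{sec-energy} treats energy conditions.

\paragraph*{Related Work}
On the side of delay games, the closest work is that of Winter and Zimmermann~\cite{WZ20}. We use their block games and their notions of finite-state strategy. Keeping a set of candidates and committing to one of them a block later is the method of~\cite{HKT12,KZ16,WZ20}. There, the lookahead is bounded by pumping in an equivalence relation of finite index, which is not available to us.

On the side of memory, Colcombet, Fijalkow, and Horn~\cite{CFH14} determined the memory of safety objectives from their residuals. Ohlmann~\cite{O23} characterized positional objectives with a neutral letter by well-ordered universal graphs. Casares and Ohlmann~\cite{CO25} extended this to memory, introduced locally finite memory, and derived it from well-quasi-ordered universal graphs, also for intersections. The arena in Section~\ref{sec-main} is a variant of the one in Ohlmann's structuration argument, in which one player offers a set of vertices and the other picks an element. Our variant needs no neutral letter and allows memory updates on every edge, and we extract from it a relation that need not be transitive. Theorem~\ref{thm-complete} is modeled on a completeness theorem of Ohlmann and Skrzypczak~\cite{OS24} for positionality on finite arenas. These works do not consider delay.

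\section{Preliminaries}
\label{sec-prel}

Alphabets are finite and non-empty, and $\Sigma$ always denotes a product~$\SigmaI \times \SigmaO$ of an input and an output alphabet. Words $x$ over $\SigmaI$ and $y$ over $\SigmaO$ of equal length form a word~$w = \binom{x}{y}$ over $\Sigma$, and we write $\inp(w) = x$ and $\outp(w) = y$.

For $K \subseteq C^\omega$, let $\pref(K)$ be the set of finite prefixes of words in $K$. The \emph{residuals} of $K$ are the sets $u^{-1}K = \set{w \mid uw \in K}$ for $u \in C^*$. The language~$K$ is \emph{prefix-independent} if all its residuals equal $K$. It is \emph{closed} if it contains every $\omega$-word whose finite prefixes all lie in $\pref(K)$. Residuals of closed languages are closed.

\subsection{$\omega$-automata}

An \emph{objective} is an arbitrary set~$W \subseteq C^\omega$, where $C$ is an alphabet of colors. An \emph{automaton} $\aut = (Q, \Sigma, q_0, \delta, \kappa)$ consists of a finite set~$Q$ of states, an initial state~$q_0$, a transition function~$\delta \colon Q \times \Sigma \to Q$, and a coloring~$\kappa \colon Q \times \Sigma \to C$. Its run on $w \in \Sigma^\omega$ produces a sequence~$\kappa(w) \in C^\omega$ of colors, and we put
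\[ L(\aut, W) = \set{w \in \Sigma^\omega \mid \kappa(w) \in W}. \]
If every transition has its own color, these are the general $\omega$-automata of~\cite{WZ20}.

\subsection{Delay Games and Finite-state Strategies}

A \emph{delay function} is a map~$f \colon \nats \to \nats \setminus \set{0}$. It is \emph{constant} if $f(i) = 1$ for all $i > 0$. For $L \subseteq \Sigma^\omega$, the \emph{delay game}~$\delaygame{L}$ has rounds $i = 0, 1, \ldots$, in which Player~$I$ picks $x_i \in \SigmaI^{f(i)}$ and then Player~$O$ picks $y_i \in \SigmaO$. She wins if the \emph{outcome}~$\binom{x_0x_1\cdots}{y_0y_1\cdots}$ is in $L$. A strategy for her maps $x_0 \cdots x_i$ to $y_i$. She \emph{wins} the game if she has a strategy all of whose outcomes are in $L$. A strategy is \emph{finite-state} (delay-oblivious in~\cite{WZ20}) if $y_i$ is a function of the state that some deterministic finite automaton reaches on $x_0 \cdots x_i$.

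In the \emph{block game}~$\blockgame{d}{L}$, Player~$I$ picks blocks~$a_0, a_1, \ldots \in \SigmaI^d$ and Player~$O$ picks blocks~$b_0, b_1, \ldots \in \SigmaO^d$. She picks $b_i$ knowing $a_0, \ldots, a_{i+1}$, and wins if $\binom{a_0a_1\cdots}{b_0b_1\cdots} \in L$. Her strategy is a \emph{delay-aware finite-state strategy} if there are a finite set~$Z$, a state $z_0 \in Z$, and functions $\eta$ and $\lambda$ such that $z_{i+1} = \eta(z_i, a_i) \in Z$ and $b_i = \lambda(z_i, a_i, a_{i+1})$ for all $i$.

\begin{lemma}[{\cite[Lemmas 1 and 2]{WZ20}}]
\label{lem-block}
If Player~$O$ wins $\blockgame{d}{L}$, then she wins $\delaygame{L}$ for the constant delay function with $f(0) = 2d$. If she wins the former game with a delay-aware finite-state strategy, then she wins the latter with a finite-state strategy.
\end{lemma}

\subsection{Almost-full Relations}

Let $R$ be a binary relation on a set~$X$. An infinite sequence~$p_0, p_1, \ldots$ in $X$ is \emph{bad} if there are no $i < j$ with $p_i \mathrel{R} p_j$. The relation is \emph{almost full} if there is no bad sequence~\cite{VB93}. For finite sets~$P, P' \subseteq X$, write $P \mathrel{\widehat{R}} P'$ if for every $p \in P$ there is a $p' \in P'$ with $p \mathrel{R} p'$.

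The next lemma is classical. Its last item is a case of Higman's lemma~\cite{H52}, and the proof is that of Nash-Williams~\cite{NW63}. We include it to show that transitivity is not used.

\begin{lemma}
\label{lem-af}
Let $R$ and $R'$ be almost-full relations on $X$.
\begin{enumerate}
\item\label{af-cap} $R \cap R'$ is almost full.
\item\label{af-basis} Every $Y \subseteq X$ has a finite subset~$Y_0$ such that for every $p \in Y$ there is a $p_0 \in Y_0$ with $p_0 \mathrel{R} p$.
\item\label{af-sets} $\widehat{R}$ is almost full on the finite subsets of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Ramsey's theorem, every infinite sequence has an infinite subsequence in which either all or none of the pairs (earlier element, later element) are in $R$. The second case is impossible. Call a subsequence of the first kind an \emph{$R$-chain}.

\ref{af-cap}) Pass to an $R$-chain and use that it is not bad for $R'$.

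\ref{af-basis}) Otherwise, we can pick $p_0, p_1, \ldots \in Y$ successively so that $p_i \mathrel{R} p_j$ fails for all $i < j$.

\ref{af-sets}) Assume there is a bad sequence for $\widehat{R}$. Choose one, $P_0, P_1, \ldots$, such that each $P_i$ has least cardinality among the sets that continue $P_0, \ldots, P_{i-1}$ to a prefix of a bad sequence. No $P_i$ is empty. Pick $p_i \in P_i$, put $P_i' = P_i \setminus \set{p_i}$, and let $p_{i_0}, p_{i_1}, \ldots$ be an $R$-chain. By minimality, the sequence $P_0, \ldots, P_{i_0-1}, P'_{i_0}, P'_{i_1}, \ldots$ is not bad. A related pair cannot lie among its first $i_0$ sets. If $P_i \mathrel{\widehat{R}} P'_{i_n}$ with $i < i_0$, then $P_i \mathrel{\widehat{R}} P_{i_n}$. If $P'_{i_m} \mathrel{\widehat{R}} P'_{i_n}$ with $m < n$, then $P_{i_m} \mathrel{\widehat{R}} P_{i_n}$, because $p_{i_m} \mathrel{R} p_{i_n}$. Both contradict that $P_0, P_1, \ldots$ is bad. \qed
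\end{proof}

\section{What is a Finite-memory Objective?}
\label{sec-memory}

An \emph{arena} over $C$ is a directed graph in which every vertex has a successor, together with an initial vertex~$v_0$, a partition of the vertices into those of Player~$I$ and those of Player~$O$, and a color~$\gamma(v) \in C$ for every vertex~$v$. We restrict neither the number of vertices nor their degree. A \emph{history} is a finite path from $v_0$ and a \emph{play} is an infinite one. Their color sequence is $\col(v_0v_1v_2\cdots) = \gamma(v_1)\gamma(v_2)\cdots$. So a color is produced on entering a vertex, and our arenas are a special case of edge-colored ones.

A strategy~$\sigma$ for Player~$O$ maps each history ending in one of her vertices to a successor of that vertex. A history or play is \emph{consistent} with $\sigma$ if she follows $\sigma$ along it. The strategy is winning for $W$ if the color sequence of every consistent play is in $W$.

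\begin{definition}
\label{def-memory}
A strategy~$\sigma$ has \emph{finite choice} if, for every vertex~$v$ of Player~$O$, it takes finitely many values on the consistent histories ending in $v$. It has \emph{locally finite memory} if there is a function~$\mem$ on the consistent histories such that
\begin{itemize}
\item $\sigma(h)$ is determined by $\mem(h)$ and the last vertex of $h$,
\item $\mem(hv)$ is determined by $\mem(h)$, the last vertex of $h$, and $v$, and
\item for every vertex~$v$, the function~$\mem$ takes finitely many values on histories ending in $v$.
\end{itemize}
An objective~$W$ has \emph{finite choice} (\emph{locally finite memory}) if, in every arena where Player~$O$ has a winning strategy for $W$, she has one with finite choice (locally finite memory).
\end{definition}

A strategy has \emph{finite memory} if such a function~$\mem$ has a finite range, and it is \emph{positional} if $\mem$ is constant. Hence, each of the following properties implies the next: positional, finite memory, locally finite memory, finite choice. The memory may depend on the arena, and nothing is required of Player~$I$.

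A winning condition~$L \subseteq \Sigma^\omega$ is itself an objective, with colors in $\Sigma$. It inherits both properties from the acceptance condition of an automaton recognizing it.

\begin{lemma}
\label{lem-product}
If $W$ has finite choice (locally finite memory), then so has $L(\aut, W)$.
\end{lemma}

\begin{proof}
Given an arena over $\Sigma$, form an arena over $C$ whose vertices are the triples~$(v, q, c)$ with $q \in Q$ and $c \in C$. Such a triple has color~$c$ and the same owner as $v$. For every successor~$v'$ of $v$, it has the successor $(v', \delta(q, \gamma(v')), \kappa(q, \gamma(v')))$. The initial vertex is $(v_0, q_0, c)$ for an arbitrary $c$. Projecting to the first component is a bijection between histories, and between plays, and it matches plays winning for $W$ with plays winning for $L(\aut, W)$. So winning strategies correspond to each other. Only finitely many triples lie above each $v$. Hence the projection preserves finite choice, and it preserves locally finite memory if we add $(q, c)$ to the memory. \qed
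\end{proof}

To have a supply of examples, call $K \subseteq C^\omega$ \emph{well-structured} if it is closed and inclusion is almost full on its residuals. The following lemma is a variant of results in~\cite{CFH14,CO25,OS24}. We give a direct proof.

\begin{lemma}
\label{lem-examples}
An objective~$W$ has locally finite memory if
\begin{enumerate}
\item\label{ex-closed} it is well-structured, or
\item\label{ex-union} it is prefix-independent and a countable union of well-structured languages.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma$ be a winning strategy in some arena and let $\mathcal{H}$ be the set of consistent histories. We first assign an ordinal~$\rk(h)$ to each $h \in \mathcal{H}$, and a well-structured language~$K^\xi \subseteq W$ to each ordinal~$\xi$ that is used. We do so such that the rank never increases when a history is extended, and such that $\col(h) \in \pref(K^{\rk(h)})$.

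In Case~\ref{ex-closed}, all ranks are $0$ and $K^0 = W$. In Case~\ref{ex-union}, let $W = \bigcup_{n \in \nats} K_n$ with each $K_n$ well-structured. We claim that for every non-empty prefix-closed set~$\mathcal{H}' \subseteq \mathcal{H}$ there are $h \in \mathcal{H}'$ and $n$ such that $\col(h') \in \pref(K_n)$ for all $h' \in \mathcal{H}'$ having $h$ as a prefix. Otherwise, there are $h_0, h_1, \ldots \in \mathcal{H}'$, each a prefix of the next, with $\col(h_n) \notin \pref(K_n)$. Some consistent play extends all of them, and its color sequence is in no $K_n$, a contradiction. Now proceed by transfinite induction until all histories are ranked. At stage~$\xi$, apply the claim to the set of unranked histories, give rank~$\xi$ to $h$ and its unranked extensions, and put $K^\xi = K_n$. The set of ranked histories stays closed under extension, so the unranked ones stay prefix-closed and both requirements hold.

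In both cases, $\res(h) = \col(h)^{-1}K^{\rk(h)}$ is non-empty and closed. Write $h \preceq h'$ if $\rk(h) < \rk(h')$, or if the ranks are equal and $\res(h) \subseteq \res(h')$. This relation is almost full: in a bad sequence the ranks would be non-increasing, hence eventually constant, which contradicts that each $K^\xi$ is well-structured. By Lemma~\ref{lem-af}(\ref{af-basis}), we can choose for every $h \in \mathcal{H}$ a history~$\rep(h) \preceq h$ with the same last vertex, such that finitely many histories are chosen per vertex.

The new strategy uses these histories as memory. It starts with $m_0 = \rep(v_0)$. With memory~$m_i$ at a vertex of Player~$O$, it moves to $\sigma(m_i)$. When the play enters $v_{i+1}$, we have $m_iv_{i+1} \in \mathcal{H}$, and the memory becomes $m_{i+1} = \rep(m_iv_{i+1})$. This strategy has locally finite memory.

Consider a consistent play with colors~$c_1c_2\cdots$. As $\rk(m_{i+1}) \le \rk(m_iv_{i+1}) \le \rk(m_i)$, these ranks are all equal from some index~$\ell$ on. For $i \ge \ell$, we obtain
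\[ \emptyset \ne \res(m_{i+1}) \subseteq \res(m_iv_{i+1}) = c_{i+1}^{-1}\res(m_i). \]
As $\res(m_\ell)$ is closed, it contains $c_{\ell+1}c_{\ell+2}\cdots$. In Case~\ref{ex-closed}, we can take $\ell = 0$, and $\res(m_0) \subseteq \res(v_0) = W$. In Case~\ref{ex-union}, we have $\res(m_\ell) \subseteq \col(m_\ell)^{-1}W = W$, and prefix-independence yields $c_1c_2\cdots \in W$. \qed
\end{proof}

\begin{example}
\label{ex-list}
The following objectives have locally finite memory.
\begin{itemize}
\item \emph{Objectives that are positional for Player~$O$ on arbitrary arenas.} These include parity objectives~\cite{EJ91,Zie98}. By Lemma~\ref{lem-product}, all $\omega$-regular languages therefore have locally finite memory.

\item \emph{Energy objectives.} For a finite set~$C \subseteq \ints$ of weights and a credit~$e \in \nats$, let
\[ \energy_e = \set{c_1c_2\cdots \in C^\omega \mid e + c_1 + \cdots + c_n \ge 0 \text{ for all } n}. \]
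This language is closed and its residuals lie in the chain $\emptyset \subseteq \energy_0 \subseteq \energy_1 \subseteq \cdots$.

\item \emph{Traces of vector addition systems.} Take a nondeterministic vector addition system with states, in which every transition is labeled by a letter, and let $K$ be the set of labels of infinite runs from a fixed configuration. By K\"onig's lemma, $K$ is closed. Each residual is the set of traces of finitely many configurations, and increasing the counters only adds traces. So $K$ is well-structured by Dickson's lemma and Lemma~\ref{lem-af}(\ref{af-sets}).

\item \emph{Strict mean-payoff objectives} (these are even positional~\cite{OS24}). For a real~$\nu$, let $\mpay_{>\nu}$ contain the weight sequences with $\liminf_n \frac{1}{n}(c_1 + \cdots + c_n) > \nu$. It is prefix-independent. It is also the union, over all $e \in \nats$ and all fractions~$p/q > \nu$ with $q > 0$, of the energy objectives with credit~$e$ for the weights~$qc_i - p$.
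\end{itemize}
\end{example}

\section{Bounding the Lookahead}
\label{sec-main}

We now state our main result. It requires no representation of the winning condition.

\begin{theorem}
\label{thm-main}
Let $L = L_1 \cap \cdots \cap L_k$ with $L_1, \ldots, L_k \subseteq \Sigma^\omega$, and assume that Player~$O$ wins $\delaygame{L}$ for some delay function~$f$.
\begin{enumerate}
\item\label{main-choice} If every $L_j$ has finite choice, then she wins $\blockgame{d}{L}$ for some $d$.
\item\label{main-memory} If every $L_j$ has locally finite memory, then she wins $\blockgame{d}{L}$ for some $d$ with a delay-aware finite-state strategy.
\end{enumerate}
\end{theorem}

We turn a winning strategy for the delay game into an arena in Subsection~\ref{subsec-arena}, use finite choice to extract a finite set of input words in Subsection~\ref{subsec-basis}, and build the block strategy in Subsection~\ref{subsec-strategy}. Throughout, every $L_j$ has finite choice.

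\subsection{From a Delay Game to an Arena}
\label{subsec-arena}

Fix a winning strategy for Player~$O$ in $\delaygame{L}$ and let $F(\alpha) \in \SigmaO^\omega$ be its answer to $\alpha \in \SigmaI^\omega$. The first $n$ letters of $F(\alpha)$ depend only on the first $g(n) = f(0) + \cdots + f(n-1) \ge n$ letters of $\alpha$. Define
\[ T = \pref\Big(\Big\{ \tbinom{\alpha}{F(\alpha)} \;\Big|\; \alpha \in \SigmaI^\omega \Big\}\Big)
\qquad\text{and}\qquad
N(x) = \set{t \in T \mid \inp(t) = x} \quad\text{for } x \in \SigmaI^*. \]
The set~$N(x)$ is finite and non-empty. It lists the answers to $x$ that the strategy may give, depending on later inputs.

\begin{lemma}
\label{lem-tree}
\hfill
\begin{enumerate}
\item\label{tree-branch} Every $\omega$-word whose finite prefixes are all in $T$ is in $L$.
\item\label{tree-select} If $x, a \in \SigmaI^*$ and $|a| \ge g(|x|)$, then all words in $N(xa)$ have the same prefix of length~$|x|$. We denote it by $\sel(x, a) \in N(x)$.
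\end{enumerate}
\end{lemma}

\begin{proof}
\ref{tree-branch}) Let $\binom{\alpha}{\beta}$ be such a word and let $n \in \nats$. Its prefix of length~$g(n)$ is a prefix of some $\binom{\alpha'}{F(\alpha')}$. So $\beta$, $F(\alpha')$, and $F(\alpha)$ agree on their first $n$ letters. Hence $\beta = F(\alpha)$.

\ref{tree-select}) The word~$xa$ determines the first $|x|$ letters of $F(xa\alpha)$, independently of $\alpha$. \qed
\end{proof}

A \emph{node} is a word of even length in $T$. A \emph{menu} is a non-empty, possibly infinite, set of non-empty nodes that all end with the same two letters. We define an arena~$\arena$ over $\Sigma$ as follows.
\begin{itemize}
\item The vertices of Player~$I$ are the nodes, and the empty word~$\varepsilon$ is the initial vertex. The vertices of Player~$O$ are the menus.
\item There is an edge from a node~$t$ to a menu~$S$ if $tu \in S$ for some $u \in \Sigma^2$. There is an edge from $S$ to each of its elements.
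\item The color of a menu is the common second-to-last letter of its elements. The color of a non-empty node is its last letter. The color of $\varepsilon$ is irrelevant.
\end{itemize}
Every word in $T$ has arbitrarily long extensions in $T$, so every vertex has a successor. If Player~$I$ moves from $t$ to a menu containing $tu$ with $u \in \Sigma^2$, then this move and the next one produce the colors~$u$, \emph{whichever element Player~$O$ picks}.

Player~$O$ wins in $\arena$ for the objective~$L$ by always picking $tu$. Indeed, the current node then always equals the colors produced so far, and Lemma~\ref{lem-tree}(\ref{tree-branch}) applies. So she wins for each $L_j$. We fix a winning strategy~$\sigma_j$ for $L_j$ in $\arena$ that has finite choice. Under the assumption of Item~\ref{main-memory} of the theorem, we take $\sigma_j$ with locally finite memory.

\subsection{A Finite Basis}
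\label{subsec-basis}

We follow the $k$ strategies in parallel. A \emph{thread} is a tuple~$h = (h_1, \ldots, h_k)$ of histories in $\arena$ such that $h_j$ is consistent with $\sigma_j$, all $h_j$ end in the same node~$\node(h)$, and all $h_j$ have the same color sequence~$\col(h)$. In general, $\node(h)$ and $\col(h)$ differ. There are two ways to extend a thread.

First, let $t = \node(h)$ and let $w = u_1 \cdots u_n$, with $n \ge 0$ and $u_i \in \Sigma^2$, be such that $tw \in T$. Append
\[ \set{tu_1},\ tu_1,\ \set{tu_1u_2},\ tu_1u_2,\ \ldots,\ \set{tw},\ tw \]
to each $h_j$. Player~$O$ has no choice at a singleton menu, so this yields a thread~$h \cdot w$. Its node is $tw$ and its color sequence is $\col(h)w$.

Second, a \emph{request} is a pair~$p = (h, u)$ of a thread and a word~$u \in \Sigma^2$ such that its \emph{target} $\tar(p) = \node(h)u$ is in $T$. We say that $\sigma_j$ \emph{redirects} $p$ to a node~$t$ if $\sigma_j(h_jS_j) = t$ for some menu~$S_j$ containing $\tar(p)$. If this holds for every $j$, we say that $p$ \emph{can be redirected} to $t$. In this case, $(h_1S_1t, \ldots, h_kS_kt)$ is a thread. Its node is $t$ and its color sequence is $\col(h)u$.

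For requests $p$ and $p'$, write $p \sqsubseteq p'$ if $p'$ can be redirected to $\tar(p)$.

\begin{lemma}
\label{lem-redirect}
The relation~$\sqsubseteq$ is almost full.
\end{lemma}

\begin{proof}
Write $p \sqsubseteq_j p'$ if $\sigma_j$ redirects $p'$ to $\tar(p)$. By Lemma~\ref{lem-af}(\ref{af-cap}), it suffices to show that each $\sqsubseteq_j$ is almost full. Let $p_i = (h^i, u_i)$, for $i \in \nats$, be requests. As $\Sigma$ is finite, there is an infinite set~$J$ of indices on which $u_i$ is constant. Then $S = \set{\tar(p_i) \mid i \in J}$ is a menu. For every $i \in J$, the history~$h^i_jS$ is consistent with $\sigma_j$ and ends in $S$. By finite choice, the nodes~$\sigma_j(h^i_jS)$ with $i \in J$ form a finite subset of $S$. So there is an $n$ such that all of them are among the $\tar(p_i)$ with $i \le n$. Pick $i' \in J$ with $i' > n$. Then $\sigma_j(h^{i'}_jS) = \tar(p_i)$ for some $i \le n < i'$, which means $p_i \sqsubseteq_j p_{i'}$. \qed
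\end{proof}

Redirecting one request is not enough. Player~$O$ does not yet know which element of $N(x)$ the next block will select, so she needs a thread for each of them. A \emph{bundle} is a finite set~$P$ of requests whose set of targets equals $N(x)$ for some $x \in \SigmaI^*$. This word is unique and has even length; we denote it by $x_P$. A bundle~$P$ \emph{covers} a word~$y \in \SigmaI^*$ if, for every $t \in N(y)$, some request in $P$ can be redirected to $t$.

\begin{lemma}
\label{lem-basis}
There is a finite set~$B \subseteq \SigmaI^*$ of words of even length such that every bundle covers some word in $B$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-redirect} and Lemma~\ref{lem-af}(\ref{af-sets}), the relation~$\widehat{\sqsubseteq}$ is almost full. By Lemma~\ref{lem-af}(\ref{af-basis}), there is a finite set~$Y_0$ of bundles such that every bundle~$P$ satisfies $P_0 \mathrel{\widehat{\sqsubseteq}} P$ for some $P_0 \in Y_0$. As the targets of $P_0$ are the elements of $N(x_{P_0})$, this says that $P$ covers $x_{P_0}$. Take $B = \set{x_{P_0} \mid P_0 \in Y_0}$. \qed
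\end{proof}

\subsection{Playing the Block Game}
\label{subsec-strategy}

With the set~$B$ at hand, we can prove Theorem~\ref{thm-main}.

\begin{proof}
\ref{main-choice}) Fix an even $d \ge 2$ with $d \ge g(|x|)$ for all $x \in B$. We define a strategy for Player~$O$ in $\blockgame{d}{L}$. After processing the blocks~$a_0, \ldots, a_{i-1}$, she holds
\begin{itemize}
\item a word~$x_i \in B \cup \set{\varepsilon}$, and
\item for every $t \in N(x_i)$, a thread~$h^{i,t}$ whose node is $t$.
\end{itemize}
Initially, $x_0 = \varepsilon$, and $h^{0,\varepsilon}$ consists of $k$ copies of the history containing only the initial vertex. She processes $a_i$ in three steps.

\begin{description}
\item[Commit.] Let $t_i = \sel(x_i, a_i)$, which is defined by the choice of $d$. Let $H_i = h^{i,t_i}$.

\item[Extend.] By Lemma~\ref{lem-tree}(\ref{tree-select}), every element of $N(x_ia_i)$ has the form~$t_iwu$ with $w \in \Sigma^{d-2}$, $u \in \Sigma^2$, and $\inp(wu) = a_i$. It is the target of the request~$(H_i \cdot w, u)$. These requests form a bundle~$P_i$.

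\item[Redirect.] By Lemma~\ref{lem-basis}, choose $x_{i+1} \in B$ covered by $P_i$. For every $t \in N(x_{i+1})$, choose a request~$(H_i \cdot w, u) \in P_i$ that can be redirected to $t$, together with $k$ menus witnessing this. Let $h^{i+1,t}$ be the resulting thread and let $e^{i+1,t} = wu \in \Sigma^d$.
\end{description}
By construction, for every $t \in N(x_{i+1})$, the thread~$h^{i+1,t}$ extends $H_i$ in every component, and
\[ \col(h^{i+1,t}) = \col(H_i)\, e^{i+1,t} \qquad\text{and}\qquad \inp(e^{i+1,t}) = a_i. \]
Player~$O$ plays
\[ b_i = \outp(e^{i+1,t_{i+1}}). \]
This is a legal strategy, since $t_{i+1} = \sel(x_{i+1}, a_{i+1})$ depends only on $a_0, \ldots, a_{i+1}$.

The thread~$H_{i+1} = h^{i+1,t_{i+1}}$ extends $H_i$, and $\col(H_{i+1}) = \col(H_i)\binom{a_i}{b_i}$. Moreover, $\col(H_0)$ is empty. So for each $j$, the $j$-th components of $H_0, H_1, \ldots$ are longer and longer prefixes of one play in $\arena$. This play is consistent with $\sigma_j$, and its color sequence is the outcome~$\binom{a_0a_1\cdots}{b_0b_1\cdots}$. As $\sigma_j$ is winning, the outcome is in $L_j$. Hence it is in $L$.

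\ref{main-memory}) For a thread~$h$, let $\mem(h)$ be the tuple of the memory states of its components. By Definition~\ref{def-memory}, $\mem(H_i \cdot w)$ is determined by $t_i$, $\mem(H_i)$, and $w$. For any menu that Player~$I$ can pick next, these data and the menu determine the answer of $\sigma_j$ and its memory state afterwards. Hence, the set of admissible choices in the step Redirect depends only on $x_i$, on the tuple~$(\mem(h^{i,t}))_{t \in N(x_i)}$, and on $a_i$. Fix one admissible choice for every value of these data, and let
\[ z_i = \big(x_i,\ (\mem(h^{i,t}),\, e^{i,t})_{t \in N(x_i)}\big), \]
where $e^{0,\varepsilon}$ is an arbitrary fixed word in $\Sigma^d$. Then $z_{i+1}$ is a function of $z_i$ and $a_i$. Furthermore, $b_i$ is a function of $z_{i+1}$ and $a_{i+1}$, hence of $z_i$, $a_i$, and $a_{i+1}$.

Finally, the threads~$h^{i,t}$ end in the finite set~$\bigcup_{x \in B \cup \set{\varepsilon}} N(x)$ of nodes, and every $\sigma_j$ uses finitely many memory states at each of these nodes. So the $z_i$, taken over all plays, range over a finite set. \qed
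\end{proof}

Together with Lemmas~\ref{lem-block} and~\ref{lem-product}, the theorem yields the statement for automata.

\begin{corollary}
\label{cor-main}
Let $L = L(\aut_1, W_1) \cap \cdots \cap L(\aut_k, W_k)$, where every $W_j$ has locally finite memory. The following are equivalent:
\begin{enumerate}
\item Player~$O$ wins $\delaygame{L}$ for some delay function~$f$.
\item She wins $\delaygame{L}$ for some constant delay function~$f$.
\item She wins $\blockgame{d}{L}$ for some $d$ with a delay-aware finite-state strategy.
\item She wins $\delaygame{L}$ for some constant delay function~$f$ with a finite-state strategy.
\end{enumerate}
The first two items are already equivalent if every $W_j$ has finite choice.
\end{corollary}

The first item says that $L$ contains the graph of a continuous function from $\SigmaI^\omega$ to $\SigmaO^\omega$~\cite{HKT12}. So, for these winning conditions, a continuous solution can always be replaced by one computed by a finite transducer with fixed latency.

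\begin{example}
By Example~\ref{ex-list}, the corollary applies to every finite conjunction of $\omega$-regular conditions, energy conditions, strict mean-payoff conditions, and trace languages of vector addition systems. In particular, constant lookahead and finite-state strategies suffice in delay games with multi-dimensional energy parity conditions.
\end{example}

\section{Completeness of the Criterion}
\label{sec-complete}

Are there other reasons for finite-state strategies with constant lookahead to exist? For prefix-independent objectives there are none, provided we identify objectives that delay games cannot tell apart.

Say that \emph{finite-state strategies with constant lookahead suffice for $W$} if, for every automaton~$\aut$ such that Player~$O$ wins $\delaygame{L(\aut, W)}$ for some $f$, she wins for some constant~$f$ with a finite-state strategy. Call $W, W' \subseteq C^\omega$ \emph{equivalent in delay games} if, for every automaton~$\aut$, she wins $\delaygame{L(\aut, W)}$ for some $f$ exactly if she wins $\delaygame{L(\aut, W')}$ for some $f$. In both definitions, $\aut$ may have any input and output alphabets.

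\begin{theorem}
\label{thm-complete}
For a prefix-independent objective~$W$, the following are equivalent:
\begin{enumerate}
\item\label{compl-suffice} Finite-state strategies with constant lookahead suffice for $W$.
\item\label{compl-memory} Some $W' \subseteq W$ has locally finite memory and is equivalent to $W$ in delay games.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume Item~\ref{compl-memory}. If Player~$O$ wins $\delaygame{L(\aut, W)}$ for some $f$, then she wins $\delaygame{L(\aut, W')}$ for some $f$. By Corollary~\ref{cor-main}, she does so for a constant~$f$ with a finite-state strategy. As $W' \subseteq W$, this strategy is also winning for $L(\aut, W)$.

Assume Item~\ref{compl-suffice}, and let $W'$ be the union of all closed $\omega$-regular subsets of $W$. There are countably many of those, and each has finitely many residuals, so each is well-structured. If $K$ is one of them and $u \in C^*$, then so are $uK$ and $u^{-1}K$, since $W$ is prefix-independent. Hence $W'$ is prefix-independent, and it has locally finite memory by Lemma~\ref{lem-examples}.

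Every strategy winning for $W'$ is winning for $W$. Conversely, let Player~$O$ win $\delaygame{L(\aut, W)}$ for some $f$. By assumption, she has a finite-state winning strategy for a constant~$f$. Its set~$G$ of outcomes is closed and $\omega$-regular: a safety automaton recognizes it by storing the state of the strategy and the last $f(0)$ output letters. The set~$\kappa(G) \subseteq W$ is the image of $G$ under a finite letter-to-letter transducer. So it is $\omega$-regular, and it is closed by compactness. Hence $\kappa(G) \subseteq W'$, and the same strategy is winning for $L(\aut, W')$. \qed
\end{proof}

\begin{remark}
Prefix-independence cannot be dropped. Consider the open objective~$W = \bigcup_n 0^n10^n1\set{0,1}^\omega$. It satisfies Item~\ref{compl-suffice}: by K\"onig's lemma, a winning strategy secures the win within a bounded number of rounds, and these rounds can be tabulated. On the other hand, every equivalent $W' \subseteq W$ contains all the words~$0^n10^n1^\omega$, since an automaton can produce such a word regardless of what it reads. Consider an arena in which Player~$I$ picks $n$ and produces $0^n1$, reaching a vertex common to all $n$. There, Player~$O$ picks $n'$ and produces $0^{n'}1^\omega$. She wins exactly by picking $n' = n$, so $W'$ does not have finite choice.
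\end{remark}

\section{Discussion}
\label{sec-disc}

We first compare our criterion with that of Winter and Zimmermann~\cite{WZ20}. A \emph{weak aggregation} for an automaton is a map~$s$ from finite runs to a finite set with the following property: if two runs are cut into pieces of bounded length with the same sequence of $s$-values, then both or neither are accepting. Every strong aggregation is a weak one.

Energy and mean-payoff conditions do not even have weak aggregations. Take an automaton with one state and one transition for each weight in $\set{-1, 0, 1}$. Any such map~$s$ satisfies $s(1^i) = s(1^j)$ for some $1 \le i < j$. But $\energy_0$ contains $1^j(-1)^j0^\omega$ and not $1^i(-1)^j0^\omega$, and $\mpay_{>0}$ contains $(1^j(-1)^i)^\omega$ and not $(1^i(-1)^i)^\omega$. Note that $\energy_0$ is also the trace language of a vector addition system.

Figure~\ref{fig-compare} summarizes the situation. Its last row uses our theorem in reverse: some max-automaton requires unbounded lookahead~\cite{Z16}, so its acceptance condition does not have finite choice.

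\begin{figure}[h]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\qquad}l}
 & aggregation & locally finite memory & constant lookahead suffices\\
\toprule
parity & strong & yes & yes\\
energy & no & yes & yes\\
strict mean-payoff & no & yes & yes\\
vector addition traces & no & yes & yes\\
max-automata & weak & no & no\\
\end{tabular}
\caption{The two criteria. A negative entry means that the property fails for some member of the class.}
\label{fig-compare}
\end{figure}

The two criteria complement each other, and we do not claim that a strong aggregation implies finite choice. Aggregations give explicit bounds on the lookahead, and they require a finite-state strategy in only one delay-free game. We need no finite summaries, but we assume a bound on the memory in all arenas and obtain no explicit bound on the lookahead. Neither drawback can be removed. We show this for the first one here, by an example similar to the context-free one in~\cite{HKT12}, and for the second one in the next section.

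\begin{proposition}
\label{prop-branching}
There are a closed objective~$W$ and an automaton~$\aut$ such that $W$ is positional for Player~$O$ on all finitely branching arenas, and she wins $\delaygame{L(\aut, W)}$ for some~$f$, but for no constant~$f$.
\end{proposition}

\begin{proof}
Let $C = \set{+, -, 0, ?}$. The \emph{debt} of a finite word is its number of $+$ minus its number of $-$. Let $W$ require that the debt is at most zero at every occurrence of $?$. This objective is closed.

Consider a vertex of Player~$O$ in a finitely branching arena. For each successor, the current debts with which she can win by moving there form a downward-closed subset of $\ints$. Among finitely many such sets, one is largest. Always moving to a corresponding successor preserves the property that she can still win. As $W$ is closed, this positional strategy is winning if any strategy is.

Now let $\SigmaI = \set{+, -, \#_0, \#_1}$ and $\SigmaO = \set{0, 1}$. On an input starting with ${+}^n\,{-}^m\,\#_b$, the automaton copies the first $n+m$ inputs as colors. It then produces $?$ if the output at position~$n$ (counted from $0$) differs from $b$, and $0$ otherwise. After that, and also as soon as the input leaves this format, it produces $0$ forever. So Player~$O$ loses exactly if the input starts with ${+}^n\,{-}^m\,\#_b$ with $m < n$ and her output at position~$n$ is not $b$.

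If $f(i) = 2$ for all $i$, she knows $2n+2$ inputs in round~$n$, so she sees $\#_b$ in time whenever $m < n$. If $f$ is constant with $f(0) = d$, then Player~$I$ plays ${+}^{d+1}\,{-}^d$, which takes exactly the rounds $0, \ldots, d+1$. He then knows her output at position~$d+1$ and picks the other bit as $b$. \qed
\end{proof}

\section{Lower Bounds for Energy Conditions}
\label{sec-energy}

The set~$B$ in Lemma~\ref{lem-basis} comes from a non-constructive argument. We show that this is unavoidable, even for one energy condition.

\begin{theorem}
\label{thm-energy}
The following problem is $\Sigma^0_1$-complete: given an automaton~$\aut$ with weights in $\set{-1, 0, 1}$, does Player~$O$ win $\delaygame{L(\aut, \energy_0)}$ for some $f$? Moreover, no computable function maps every positive instance to a constant lookahead~$f(0)$ with which she wins.
\end{theorem}

The reduction combines two known ideas. Player~$O$ uses her lookahead to spot errors in an alleged computation, as in~\cite{FLZ11}, and weights verify such errors, as in~\cite{DDGRT10}.

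\begin{proof}
For a fixed constant~$f$, storing the lookahead in a queue turns the delay game into an energy game on a finite arena~\cite{WZ20}, whose winner is decidable~\cite{BFLMS08}. By Corollary~\ref{cor-main}, it suffices to try all constant~$f$, so the problem is in $\Sigma^0_1$. A computable function as in the statement would make it decidable. It remains to prove hardness.

\smallskip\noindent\emph{The automaton.}
Let $\mach$ be a deterministic two-counter machine with a finite set~$\Delta$ of transitions. Each transition has a source state, a target state, and an operation $\mathrm{inc}_r$, $\mathrm{dec}_r$, or $\mathrm{zero}_r$ with $r \in \set{1, 2}$. Here, $\mathrm{dec}_r$ requires counter~$r$ to be positive and $\mathrm{zero}_r$ requires it to be zero. Runs start in the initial state with both counters at zero. It is $\Sigma^0_1$-complete whether $\mach$ halts, i.e., whether its maximal run is finite~\cite{M67}.

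Let $\SigmaI = \Delta \cup \set{\#_0, \#_1}$. An output letter consists of a \emph{guess} in $\set{0, 1}$, a \emph{mode} in $\set{\mathrm{idle}} \cup (\set{1, 2} \times \set{+1, -1})$, and a \emph{stop bit}. The separators~$\#_b$ cut the input into phases $0, 1, 2, \ldots$. Each phase is a word over $\Delta$ followed by one separator, except that there may be a last, infinite phase. The guess and the mode of a phase are those output at its first position.

The automaton has a good sink and a bad sink. All transitions into the good sink, including its loops, have weight~$0$. All transitions into the bad sink, including its loops, have weight~$-1$. Until a sink is reached, the automaton behaves as follows.
\begin{itemize}
\item In every phase, a separator~$\#_b$ with $b$ equal to the guess leads to the good sink.
\item In phase~$0$, letters from $\Delta$ have weight~$+1$, and a wrongly guessed separator has weight~$0$.
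\item In every later phase, the automaton follows the control states of $\mach$ from the initial one. A letter from $\Delta$ with the wrong source state leads to the good sink.
\item If a later phase has mode~$(r, s)$, then a \emph{check} starts at its first position. The check ends at the first position where the stop bit is set and the operation is $\mathrm{zero}_r$ (if $s = +1$) or $\mathrm{dec}_r$ (if $s = -1$). During the check, including its last position, $\mathrm{inc}_r$ has weight~$s$ and $\mathrm{dec}_r$ has weight~$-s$. All other letters from $\Delta$ in later phases have weight~$0$.
\item A wrongly guessed separator of a later phase has weight~$-1$. If a check is still running, it leads to the bad sink.
\end{itemize}

The total weight of a completed check is $s \cdot v$, where $v$ is the number of $\mathrm{inc}_r$ minus the number of $\mathrm{dec}_r$ in it. We use two consequences.
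\begin{enumerate}
\item[(a)] If the transitions in the check form a run of $\mach$, its weight is at most $0$. Indeed, $v = 0$ if $s = +1$, and $v \ge 0$ if $s = -1$.
\item[(b)] Suppose a phase starts with a run of $\mach$, followed by a transition that has the right source state but violates its requirement on counter~$r$. Then Player~$O$ has a check of weight at least $1$ that ends at this transition. Indeed, if the operation is $\mathrm{zero}_r$, then $v \ge 1$ and she takes $s = +1$. If it is $\mathrm{dec}_r$, then $v = -1$ and she takes $s = -1$.
\end{enumerate}

\smallskip\noindent\emph{If $\mach$ halts, Player~$O$ wins.}
Let the maximal run have $n$ transitions and let $f$ be constant with $f(0) = n+1$. At the first position of a phase, she knows the $n+1$ inputs starting there. If a separator is among them, she guesses the first one correctly and stays idle. The good sink is then reached without any further negative weight.

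Otherwise, the phase starts with $n+1$ transitions. In phase~$0$, this raises the energy to at least $n+1$. In a later phase, consider the first of these transitions that does not continue a run of $\mach$. If its source state is wrong, she stays idle and reaches the good sink. If not, she performs the check from~(b). During the check the energy drops by at most $n+1$, and at its end the energy has grown by at least $1$, which pays for the separator. By induction, every later phase starts with energy at least $n+1$, and the energy is never negative.

\smallskip\noindent\emph{If $\mach$ does not halt, she loses for every $f$.}
In each phase, Player~$I$ lists the infinite run of $\mach$ from its beginning, until Player~$O$ has revealed her guess for this phase. This happens after finitely many rounds. He then ends the phase with the other separator. So all phases are finite and the good sink is never reached. Phase~$0$ provides a finite amount of energy. By~(a), every later phase leads to the bad sink or has total weight at most $-1$. Hence the energy eventually becomes negative. \qed
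\end{proof}

\section{Conclusion}
\label{sec-conc}

We have shown that locally finite memory on arbitrary arenas makes growing lookahead useless and yields finite-state strategies in delay games. This extends the theorem of Holtmann, Kaiser, and Thomas, and the existence of the finite-state strategies of Winter and Zimmermann, to winning conditions without any aggregation. For prefix-independent objectives, the criterion is complete up to equivalence in delay games. The price of this generality is that the lookahead has no computable bound, already for energy conditions.

Several questions remain. Our theorem handles conjunctions, and we do not know whether it also holds for disjunctions of arbitrary objectives with locally finite memory. We also lack an exact criterion for objectives that are not prefix-independent. Finally, it would be interesting to find natural classes of objectives without aggregations for which the basis of Lemma~\ref{lem-basis} can be computed.

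\end{document}
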